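# Beyond Valid Antichains: Crossing Matchings and Extended Formulations for Binary Polynomial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the size of exact formulations for binary polynomial optimization (BPO). Cooper and Castro obtain a polynomial-size extended formulation of the multilinear polytope whenever some vertex order has polynomially many valid antichains. We show that their hypothesis can be weakened substantially. A *crossing matching* is a set of hyperedges, each with a private vertex on both sides of a cut. We prove that an instance of polynomial valid-antichain width can be augmented by any family of hyperedges with bounded crossing matchings along the order, and still has a polynomial-size formulation. The result extends to tree layouts, where it strictly generalizes polynomial ps-width. We also obtain: (i) a polynomial algorithm for bounded crossing matchings that is not given the layout, (ii) half-plane hypergraphs that satisfy our condition although their valid-antichain width and ps-width are exponential, and (iii) lower bounds showing that crossing matchings are precisely the obstruction to dominance-based dynamic programming along an order.

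## 1 Introduction

Binary polynomial optimization (BPO) asks for the minimum of a multilinear polynomial over the binary cube. An instance consists of a hypergraph $G=(V,E)$, whose hyperedges have at least two vertices, and costs $c\in\mathbb Q^{V\cup E}$. Writing $x_e=\prod_{v\in e}x_v$, the problem is

$$
\min\Big\{f(x)=\sum_{v\in V}c_vx_v+\sum_{e\in E}c_ex_e \;:\; x\in\{0,1\}^V\Big\}. \tag{1}
$$

The vectors $(x_j)_{j\in V\cup E}$ form the multilinear set $\mathcal S_G$, and their convex hull is the multilinear polytope $MP_G$. Throughout, $N=|V|+|E|\ge2$.

Cooper and Castro [7] encode $\mathcal S_G$ by a compact decision diagram (DD) that assigns the vertices in an order $\sigma$. Its width $W(\sigma)$ is the largest number of valid antichains at a prefix of $\sigma$. By their Theorem 1, the diagram has polynomial size when $W(\sigma)$ is polynomial, and so does the associated extended formulation of $MP_G$.

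Valid antichains describe only the assigned part of each hyperedge. More general parameters, such as ps-width [19], can describe either part, but they commit each hyperedge to one side of the cut before seeing the solution. This can be exponentially wasteful. For example, two lower half-planes are nested on at least one side of every vertical line, but the side depends on the pair.

We therefore examine both sides together. A set of hyperedges is a *crossing matching* for a cut if each member has, on each side, a vertex that lies in no other member. Our main result (Theorem 1 and Corollary 1) has the following form for vertex orders. Suppose that $E=E_1\cup E_2$, that $(V,E_1)$ has valid-antichain width at most $W$ under $\sigma$, and that $E_2$ has no crossing matching larger than $k$ at any prefix of $\sigma$. Then $MP_G$ has an extended formulation of size

$$W^{O(1)}N^{O(k^2)},$$

which can be constructed within the same time bound. The polynomial class of [7] is the case $E_2=\emptyset$. The theorem also holds for trees, with ps-width in place of valid-antichain width.

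Three further results complement this theorem. First, if some layout has crossing matchings of size at most $k$ in all of $E$, then (1) can be solved in $N^{O(k^6)}$ operations without knowing that layout (Theorem 2). Second, there are hypergraphs with $k=1$ whose valid-antichain width and ps-width are $2^{\Omega(N^{1/3})}$ (Proposition 1). Third, for hereditary classes of ordered hypergraphs, polynomially many partial solutions per layer suffice exactly when crossing matchings are bounded (Corollary 2).

Section 2 reviews existing width parameters. Section 3 introduces layouts and proves the combinatorial lemma behind our formulation, which Section 4 constructs. Section 5 presents the layout-free algorithm. Section 6 gives the separation and the lower bounds, and Section 7 concludes.

## 2 Binary polynomial optimization and existing width parameters

We recall the conditions that serve as points of comparison.

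**Valid-antichain width [7].** After a prefix $U$ of $\sigma$ has been assigned, the compact DD records which hyperedges meeting both $U$ and $V\setminus U$ have received only ones. By [7, Lemma 1], the reachable records are in bijection with the valid antichains. Thus $W(\sigma)$ is the largest number of such records, and $\operatorname{VAW}(G)=\min_\sigma W(\sigma)$.

**Ps-width and incidence treewidth [5, 19].** Sæther, Telle, and Vatshelle [19] place variables and clauses on a tree and count the sets of clauses on one side that the other side can satisfy. This count, the ps-width, is polynomial when the incidence graph has bounded mim-width or logarithmic treewidth. Such decompositions can be compiled into decomposable circuits [4], and Capelli, Del Pia, and Di Gregorio [5] turn such circuits into extended formulations. Del Pia [8] develops the related projection-width for separable optimization. The case of Theorem 1 without floating hyperedges belongs, in substance, to this line of work.

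**Elimination schemes [2, 9].** Polynomial formulations are known for $\beta$-acyclic hypergraphs and for bounded nest-set width; see [9]. Boros [2] eliminates a small vertex set whenever the hyperedges meeting it have few unions on the remaining vertices. We do not claim to subsume these classes, but Section 6 gives instances of our class on which these eliminations cannot start.

**Matching-based parameters [14, 23, 24].** In an ordinary graph, a crossing matching is a matching across the cut, so our measure extends Vatshelle's maximum matching width [23]. Sim-width [14] and minor-matching hypertree width [24] use other restricted matchings. We are not aware of an earlier use of the present two-sided condition for BPO.

## 3 Layouts and crossing matchings for BPO

### 3.1 Anchored and floating hyperedges

A *cut* is a partition of $V$ into two *sides* $A$ and $B$, and a hyperedge *crosses* the cut if it meets both. For $H\subseteq E$, let $\nu_H(A)$ be the largest size of a crossing matching contained in $H$.

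A *layout* of $G$ consists of a partition of $E$ into *anchored* hyperedges $E^a$ and *floating* hyperedges $E^f$, a tree $T$ of maximum degree at most three, and an injective map from $V\cup E^a$ to the nodes of $T$. A node *hosts* the element mapped to it. We may assume that every node of degree at most two hosts an element, so $T$ has at most $2N$ nodes.

We call the edges of $T$ *links*. Deleting a link leaves two node sets, its *sides*. For a node set $S$, let $V(S)$ be the set of vertices hosted in $S$. Each link thus defines a cut. The *message* of a side $S$ under $x\in\{0,1\}^V$ is

$$
m_S(x)=\{e\in E^a \text{ hosted outside } S \;:\; x_v=1 \text{ for all } v\in e\cap V(S)\}.
$$

For integers $W,k\ge1$, a *$(W,k)$-layout* is a layout in which every side $S$ has at most $W$ distinct messages and satisfies $\nu_{E^f}(V(S))\le k$.

When all hyperedges are anchored, the least possible $W$ is the ps-width of the clauses $\bigvee_{v\in e}\neg x_v$, $e\in E$. When all hyperedges float, we call the least possible $k$ the *crossing matching width* $\operatorname{CMW}(G)$.

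**Example 1.** Let $V$ be a finite set of points in the plane, ordered by abscissa, and let the hyperedges be cut out by closed lower half-planes. The difference of two boundary lines keeps a weak sign on a given prefix or on its complement. On that side, one hyperedge contains the other. Hence crossing matchings have size at most one. For arbitrary closed half-planes, rotate the plane so that no boundary is vertical and treat upper and lower half-planes separately. This gives $\operatorname{CMW}(G)\le2$.

More generally, call an ordered hypergraph ABA-free [15] if there are no hyperedges $e,e'$ and vertices $u<v<w$ with $u,w\in e\setminus e'$ and $v\in e'\setminus e$. A crossing matching of size two at a prefix creates this pattern. Therefore, a union of $k$ ABA-free hypergraphs on a common order has $\operatorname{CMW}(G)\le k$.

We will use the following standard *balancing property*: for every set $X$ of at least two hosted elements, some link has at least $(|X|-1)/3$ of them on each side. To see this, direct each link away from a side containing at most half of $X$. At a node with no outgoing link, take the branch containing the most elements of $X$.

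### 3.2 Small certificates across a cut

We now show that, around any binary point, a bounded number of simple conditions makes the two sides of a cut independent. Fix a cut $(A,B)$, a family $H\subseteq E$ with $\nu_H(A)\le k$, and a point $x\in\{0,1\}^V$.

A *zero pin* is a vertex $v$ with $x_v=0$. A *one pin* is a nonempty set $e\cap U$, with $e\in H$ and $U\in\{A,B\}$, on which $x$ is identically one. A set $Q$ of pins *settles* a crossing hyperedge $e\in H$ *on side $U$* if $e\cap U$ contains a zero pin of $Q$ or is covered by the one pins of $Q$.

This property is monotone in $Q$ and depends only on the pins lying in $U$. Moreover, each crossing hyperedge $e$ is settled on each side $U$ by some single pin, which we denote by $\pi_U(e)$.

A *certificate* is a set of pins that settles every crossing hyperedge of $H$ on at least one side. Crossing hyperedges $e_1,\dots,e_r\in H$ are *free* if there are pin sets $Q_1,\dots,Q_r$ such that, on both sides, each $e_i$ is settled by $Q_i$ and is not settled by $\bigcup_{j\ne i}Q_j$.

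**Lemma 1.** *A free sequence has at most $4k$ hyperedges.*

*Proof.* Classify the hyperedges by which of their two sides contain a zero of $x$. It suffices to show that each of the four classes is a crossing matching. Fix a class and a side $U$.

Suppose that the members of the class contain zeros in $U$. Then $e_i\cap U$ cannot be covered by one pins, so it contains a zero pin of $Q_i$. This vertex lies in no other $e_j$, because $Q_i$ does not settle $e_j$ on $U$.

Otherwise, $x$ is one on each $e_j\cap U$ in the class, and this set is covered by the one pins of $Q_j$. The one pins of $\bigcup_{j\neq i}Q_j$ do not cover $e_i\cap U$. Hence $e_i$ has a vertex in $U$ that lies in no other member of the class. $\square$

The next lemma combines the minimax theorem with a leave-one-out count, as in the sampling lemma of [11]. Applying it repeatedly to nested subfamilies is inspired by the argument of Bousquet, Lochet, and Thomassé for quasi-orders [3].

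**Lemma 2.** *Let $H'\subseteq H$ consist of crossing hyperedges, let $J\subseteq\{A,B\}$, and let $1/\varepsilon$ be a positive integer. Suppose that a random set $\mathbf P$ of at most $h$ pins settles each $e\in H'$ on all sides in $J$ with probability at least $\varepsilon$. Put $r=8k/\varepsilon$.*

*Then there are a set $Q$ of at most $rh$ pins and a random set $\mathbf P'$ of at most $2r$ pins such that every $e\in H'$ satisfies one of the following:*

1. *$Q$ settles $e$ on some side in $J$;*
2. *with probability at least $\varepsilon/2$, $\mathbf P'$ settles $e$ on some side not in $J$.*

*Proof.* Suppose not. For each set $Q$ of at most $rh$ pins, the family $H_Q$ of hyperedges violating item 1 is then nonempty. By the minimax theorem, there is a distribution $\mu_Q$ on $H_Q$ such that every fixed set of at most $2r$ pins settles $e\sim\mu_Q$ on a side outside $J$ with probability less than $\varepsilon/2$.

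Draw independent copies $P_1,\dots,P_r$ of $\mathbf P$, and put $P_{-i}=\bigcup_{j\ne i}P_j$. Given these sets, draw $e_i\sim\mu_{P_{-i}}$ independently for all $i$. Call $i$ *good* if $P_i$ settles $e_i$ on all sides in $J$, and the pins $\{\pi_U(e_j):j\ne i,\ U\notin J\}$ settle $e_i$ on no side outside $J$.

The first condition has probability at least $\varepsilon$, since $e_i$ is independent of $P_i$. The second fails with probability less than $\varepsilon/2$, as we see by conditioning on all $P_j$ and all $e_j$ with $j\ne i$. Thus some outcome has more than $r\varepsilon/2=4k$ good indices.

For a good index $i$, let $Q_i$ consist of the pins of $P_i$ lying in sides in $J$, together with $\pi_U(e_i)$ for $U\notin J$. Since $e_i\in H_{P_{-i}}$, these sets show that the good hyperedges are free. This contradicts Lemma 1. $\square$

**Lemma 3.** *There is a certificate with at most $p:=2^{16}k^2$ pins.*

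*Proof.* Apply Lemma 2 to all crossing hyperedges of $H$, with $J=\emptyset$, $\mathbf P=\emptyset$, and $\varepsilon=1$. We obtain a random set $\mathbf P_1$ of at most $16k$ pins that settles each of them on some side with probability at least $1/2$. Partition them into $H_A$ and $H_B$ so that $\mathbf P_1$ settles each member of $H_U$ on $U$ with probability at least $1/4$.

Apply Lemma 2 to $H_A$ and $\mathbf P_1$, with $J=\{A\}$ and $\varepsilon=1/4$. This gives a set $Q$ of at most $512k^2$ pins and a random set $\mathbf P_2$ of at most $64k$ pins. Let $H'_A$ consist of the members of $H_A$ that $Q$ does not settle on $A$. Then $\mathbf P_2$ settles each member of $H'_A$ on $B$ with probability at least $1/8$.

Draw $\mathbf P_1$ and $\mathbf P_2$ independently. Their union has at most $80k$ pins and settles each member of $H'_A$ on both sides with probability at least $1/32$. Apply Lemma 2 once more, with $J=\{A,B\}$. Item 2 is now impossible, so at most $20480k^2$ pins settle every member of $H'_A$ on some side.

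Treating $H_B$ symmetrically, we use at most $2(512+20480)k^2\le p$ pins. $\square$

## 4 An extended formulation induced by a layout

Certificates at different cuts need not be compatible, and retaining all of them would create too many states. We resolve this by splitting the tree at a node where half of the stored information can be forgotten. The balancing idea comes from tree decompositions [18] and hypertree decompositions [1]. Here, the splitting node depends on the binary point being represented.

Fix a $(W,k)$-layout, and let $p$ be as in Lemma 3.

### 4.1 A recursive model

**Anchored hyperedges.** We treat these as in [19]. Let $S$ be a side of a link, and let $t$ be the end of that link in $S$. Then $m_S(x)$ consists of the anchored hyperedges hosted outside $S$ that belong to the messages of all components of $S-t$ and contain no vertex of value zero hosted by $t$. This recursion lists all messages in time polynomial in $N$ and $W$.

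The *label* of a link is the pair of messages of its sides. A *configuration* at a node $t$ selects one possible message from each component of $T-t$ and, if $t$ hosts a vertex, a value for that vertex. There are at most $2W^3$ configurations at $t$. By the recursion, each one determines labels for the links at $t$. If $t$ hosts a hyperedge, the configuration gives it value one exactly when it belongs to all selected messages.

A *run* on a connected node set $C$ selects a configuration at each node of $C$, with adjacent nodes agreeing on the label of their link. Consider a run on all of $T$, with vertex values $x$. Induction on $|S|$ shows that the message it assigns to $S$ is $m_S(x)$. Thus runs on $T$ correspond bijectively to binary points and give the anchored hyperedges their correct values.

**States.** Let $\partial C$ be the set of links with exactly one end in $C$. A *state* is a tuple $g=(C,\beta,Z,F)$, where $C$ is a nonempty connected node set, $\beta$ labels the links of $\partial C$, $Z\subseteq V$, $F\subseteq E^f$, and

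$$
p|\partial C|+|Z|+|F|\le10p. \tag{2}
$$

Its free vertices and its subcube are

$$
D_g=V(C)\setminus\Big(Z\cup\bigcup F\Big),\qquad
K_g=\{x\in\{0,1\}^V : x=0 \text{ on } Z,\ x=1 \text{ outside } Z\cup D_g\}.
$$

A *solution* of $g$ is a pair $(x,\gamma)$, where $x\in K_g$ and $\gamma$ is a run on $C$ that agrees with $\beta$ on $\partial C$ and with $x$ on $V(C)$.

We associate a vector in $\{0,1\}^{V\cup E}$ with each solution. Elements hosted in $C$ take the values given by $\gamma$, elements hosted elsewhere take value zero, and each floating hyperedge $e$ takes value $x_e$. Let $\mathcal S(g)$ be the set of these vectors. The *root state* $g_0$ has $C=T$ and $Z=F=\emptyset$, so $\mathcal S(g_0)=\mathcal S_G$.

**Transitions.** A *transition* $\rho$ from $g$ selects a node $t\in C$, a configuration at $t$, and *child* states $g_1,\dots,g_d$ whose node sets $C_1,\dots,C_d$ are the components of $C-t$. Here $0\le d\le3$.

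Given points $y^i\in K_{g_i}$, their *glued point* $y$ equals $y^i$ on $V(C_i)$. It takes the configuration's value at a vertex hosted by $t$, and the values fixed by $K_g$ outside $V(C)$. We require that:

- **(T1)** the labels given by $g$, the configuration, and the children agree on common links;
- **(T2)** every glued point belongs to $K_g$;
- **(T3)** for each $e\in E^f$, the number $y_e-\sum_i y^i_e$ does not depend on the choice of $y^1,\dots,y^d$.

These conditions can be checked in polynomial time, since each coordinate of $y$ is a constant or a free bit, and each term in (T3) is a constant or a monomial in those bits.

The *offset* $b_\rho\in\mathbb Z^{V\cup E}$ has the constants of (T3) in the floating coordinates. It has the configuration's value in the coordinate hosted by $t$, if any, and zero elsewhere.

### 4.2 Exactness and size

**Lemma 4.** *Let $R(g)$ be the set of transitions from a state $g$. Then*

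$$
\mathcal S(g)=\bigcup_{\rho\in R(g)}\big(b_\rho+\mathcal S(g_1)+\dots+\mathcal S(g_d)\big), \tag{3}
$$

*where $g_1,\dots,g_d$ are the children of $\rho$.*

*Proof.* By (T1) and (T2), solutions of the children glue to a solution of $g$. By (T3), its vector is $b_\rho$ plus the sum of their vectors. This proves one inclusion. For the other, fix a solution $(x,\gamma)$ of $g=(C,\beta,Z,F)$.

*Choice of the node.* Let $a$ be a link with both ends in $C$. Apply Lemma 3 to its cut, the family $F$, and the all-ones point. There are no zero pins, so we obtain $F_a\subseteq F$ with $|F_a|\le p$ such that each $e\in F$ satisfies $e\cap V(S)\subseteq\bigcup F_a$ for at least one side $S$ of $a$. Put

$$F(S)=\Big\{e\in F: e\cap V(S)\not\subseteq\bigcup F_a\Big\}.$$

Charge $S$ with $p$ for each link of $\partial C$ inside $S$, and with one for each element of $Z\cap V(S)$ and of $F(S)$. Nothing is charged to both sides. By (2), we can therefore direct $a$ away from a side of charge at most $5p$.

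Let $t\in C$ have no outgoing link, and let $a_1,\dots,a_d$ be its links within $C$. Let $S_i$ be the side of $a_i$ avoiding $t$, let $\bar S_i$ be the other side, and put $C_i=C\cap S_i$. Each $S_i$ has charge at most $5p$.

*Choice of the children.* Let $Q_i$ be a certificate with at most $p$ pins for the cut of $a_i$, the family $E^f$, and the point $x$. Let $Z^*$ be the set of all zero pins in $Q_1,\dots,Q_d$.

Let $L_i$ contain one defining hyperedge for each one pin of $Q_i$ in $V(S_i)$, and for each one pin of $Q_j$ in $V(\bar S_j)$ with $j\ne i$. Since $S_i\subseteq\bar S_j$ for $j\neq i$, the point $x$ is one on $V(S_i)\cap\bigcup L_i$. Define $g_i=(C_i,\beta_i,Z_i,F_i)$, where $\beta_i$ is given by $\gamma$ and

$$Z_i=(Z\cap V(S_i))\cup Z^*,\qquad F_i=F(S_i)\cup F_{a_i}\cup L_i .$$

In (2), the charge of $S_i$ contributes at most $5p$, the link $a_i$ contributes $p$, the set $F_{a_i}$ contributes at most $p$, and $Z^*$ and $L_i$ together contribute at most $3p$. Hence $g_i$ is a state. We select the configuration of $\gamma$ at $t$, so (T1) holds.

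*Condition (T2).* We have $Z\cap V(S_i)\subseteq Z_i$ and $V(S_i)\cap\bigcup F\subseteq\bigcup F_i$. Therefore $D_{g_i}\subseteq D_g$.

We claim that $K_{g_i}$ fixes each $v\in V(S_i)\setminus D_{g_i}$ to $x_v$. If $v\in Z_i$, both values are zero. Otherwise, $K_{g_i}$ fixes $v$ to one and $v\notin Z$. In this case $v$ lies outside $V(C)$, in $\bigcup F$, or in $\bigcup L_i$, and each possibility gives $x_v=1$.

Consequently, every glued point satisfies

$$
y=x \text{ outside } \bigcup_i D_{g_i},\qquad y=y^i \text{ on } V(S_i). \tag{4}
$$

In particular, $y\in K_g$.

*Condition (T3).* Let $e\in E^f$. If $e$ meets $Z^*$, then $y_e$ and all $y^i_e$ are zero. If $e$ meets no $D_{g_i}$, all these products are constant. We may therefore assume that $e$ avoids $Z^*$ and meets some $D_{g_i}$.

The one pins of $Q_i$ in $V(S_i)$ lie in $\bigcup L_i$, so they do not cover $e\cap V(S_i)$. Since $Q_i$ is a certificate, $e\cap V(\bar S_i)$ is empty or is covered by one pins of $Q_i$ in $V(\bar S_i)$. These pins lie in $\bigcup L_j$ for every $j\ne i$. Hence $e$ avoids $D_{g_j}$, and $y^j_e$ is constant, for all $j\ne i$.

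By (4), $y=x=1$ on $e\cap V(\bar S_i)$. Also $y^i=1$ on this set, because $Z_i\setminus V(S_i)\subseteq Z^*$. On $V(S_i)$, the points $y$ and $y^i$ agree. Thus $y_e=y^i_e$, which proves (T3).

Finally, let $x^i\in K_{g_i}$ agree with $x$ on $D_{g_i}$. By the claim above, $(x^i,\gamma|_{C_i})$ is a solution of $g_i$. These solutions glue to $(x,\gamma)$. $\square$

Using (3) in order of increasing $|C|$, delete every state with $\mathcal S(g)=\emptyset$ and every transition involving such a state. Following Martin, Rardin, and Campbell [17], assign a flow $\lambda_\rho\ge0$ to each remaining transition and impose

$$
\sum_{\rho\in R(g)}\lambda_\rho-\sum_{\rho:\ g\text{ is a child of }\rho}\lambda_\rho=
\begin{cases}1,&g=g_0,\\0,&g\ne g_0,\end{cases}
\qquad z=\sum_\rho\lambda_\rho b_\rho . \tag{5}
$$

**Theorem 1.** *Given a $(W,k)$-layout of $G$, system (5) is an extended formulation of $MP_G$ of size $W^{O(1)}N^{O(k^2)}$. The system can be constructed, and problem (1) can be solved, in $W^{O(1)}N^{O(k^2)}$ arithmetic operations.*

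*Proof.* By Lemma 4, each point of $\mathcal S_G$ is the sum of the offsets in a finite derivation from $g_0$. Counting the transitions of this derivation gives a solution of (5). Hence the projection of (5) contains $MP_G$.

Conversely, fix $c\in\mathbb R^{V\cup E}$ and put $\theta_g=\min\{c^\top s:s\in\mathcal S(g)\}$. By Lemma 4,

$$
\theta_g=\min_{\rho\in R(g)}\Big(c^\top b_\rho+\sum_i\theta_{g_i}\Big). \tag{6}
$$

Multiply $c^\top b_\rho\ge\theta_g-\sum_i\theta_{g_i}$ by $\lambda_\rho$ and sum over all transitions. The flow equations give $c^\top z\ge\theta_{g_0}$. Since $c$ is arbitrary, $z\in MP_G$.

By (2), $|\partial C|\le10$. A connected set $C$ is determined by $\partial C$ and one of its nodes, so there are $N^{O(1)}$ choices for $C$. There are at most $W^{20}$ choices for $\beta$ and $(N+1)^{10p}$ choices for $(Z,F)$. A transition involves at most four states, one node, and one configuration. Thus all transitions can be enumerated and checked within the stated bound, and (6) solves (1). $\square$

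Target cuts, as used in [7], carry over with the same size. Indeed, by (3), an inequality $u^\top z\le u_0$ is valid for $MP_G$ exactly when there are potentials with $\theta_{g_0}\le u_0$ and $\theta_g\ge u^\top b_\rho+\sum_i\theta_{g_i}$ for every transition.

**Corollary 1.** *Let $E=E_1\cup E_2$ be a partition, and let $\sigma$ be a vertex order. Suppose that $(V,E_1)$ has valid-antichain width at most $W$ under $\sigma$, and that $\nu_{E_2}(U)\le k$ for every prefix $U$, where $k\ge1$. Then, given $\sigma$ and the partition, the conclusions of Theorem 1 hold.*

*Proof.* Place the vertices on a path in the order $\sigma=(v_1,\dots,v_n)$. Anchor each member of $E_1$ after its last vertex and before the next vertex, and let $E_2$ float. The right side of any link has only one message. If $v_i$ is the last vertex on the left side, the message of that side is determined by $x_{v_i}$ and the compact DD record after $v_{i-1}$. This is therefore a $(2W,k)$-layout. $\square$

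## 5 Optimization without a layout

One pins have the form $e\cap U$, so they cannot be listed without knowing the cut. We now replace them by sets defined from $G$ alone. Throughout this section, $\operatorname{CMW}(G)\le k$. We fix a layout attaining this bound for the analysis only.

### 5.1 Certificates that do not mention the cut

We use three classical facts about a finite set system of VC-dimension at most $d$, where $d\ge1$. Fix a probability distribution on its ground set and $0<\varepsilon\le1/2$.

- **(V1)** The system has at most $(h+1)^d$ traces on any $h$ points [20].
- **(V2)** Some sequence of $O(d\varepsilon^{-2}\log(d/\varepsilon))$ points estimates the measure of every set with error less than $\varepsilon$ [22].
- **(V3)** Some set of $O(d\varepsilon^{-1}\log(d/\varepsilon))$ points meets every set of measure at least $\varepsilon$ [12].

**Lemma 5.** *Both $G$ and its dual set system have VC-dimension at most $10k$.*

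*Proof.* Suppose that $d\ge2$ vertices are shattered. By the balancing property, we can form at least $(d-1)/3$ disjoint pairs of them across some link. Each pair is the trace of a hyperedge, and these hyperedges form a crossing matching. Thus $d\le3k+1$.

Now suppose that $e_1,\dots,e_d$ are shattered in the dual system, with $d>10k$. For each pair $\{i,j\}$, choose a vertex $v_{ij}$ lying in exactly $e_i$ and $e_j$ among them. Some link has at least $(\binom d2-1)/3\ge d^2/8$ of these vertices on each side. Color the edges of the complete graph on $\{1,\dots,d\}$ by these sides.

Each color touches at least $d/2$ indices. Moreover, if one color misses an index, the other touches all indices. Thus at least $d/2$ indices are touched by both colors. For each such index, select an incident edge of each color. Among these indices, the selected edges form a graph of average degree at most four, which has an independent set $I$ of size at least $d/10$.

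For $i\in I$, its two selected edges give vertices of $e_i$ on opposite sides that lie in no other $e_j$ with $j\in I$. This is a crossing matching larger than $k$, a contradiction. $\square$

An *$r$-threshold set* consists of the vertices that lie in at least $j$ members of a sequence of at most $r$ hyperedges, for some $1\le j\le r$. Repetitions in the sequence are allowed. A *fixing* sets one vertex to zero, sets one vertex to one, or sets an entire $r$-threshold set to one.

Given a subcube $K$, join two of its free vertices if they share a hyperedge that has no vertex fixed to zero. The components of this graph are the *blocks* of $K$. On $K$, the objective is a constant plus a sum of functions of individual blocks.

The following proof combines duality with $\varepsilon$-nets, a standard approach to bounding transversals (see, e.g., [10]).

**Lemma 6.** *There are integers $r=O(k^3\log 2k)$ and $s=O(k^2\log^2 2k)$, depending only on $k$, with the following property. For every point $x$ and every cut $(A,B)$ with $\nu_E(A)\le k$, at most $s$ fixings define a subcube that contains $x$ and has each of its blocks inside $A$ or inside $B$.*

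*Proof.* Consider the triples $(e,u,w)$ with $e\in E$, $u\in e\cap A$, and $w\in e\cap B$. If there are none, no fixing is needed. We use only zero fixings and threshold fixings that $x$ satisfies. A zero fixing *covers* a triple if its vertex lies in $e$, and a threshold fixing covers it if its set contains $u$ or $w$. It suffices to cover all triples with $s$ fixings.

Take any distribution on triples. Let $h(v)$ be the probability that $v\in e$, and put $\eta=1/(16k)$. We claim that

$$\Pr\big[\max\{h(u),h(w)\}\ge\eta\big]\ge\tfrac12 . \tag{7}$$

Otherwise, draw $4k$ independent triples $(e_i,u_i,w_i)$. The probability that $u_i$ and $w_i$ lie in no other $e_j$ exceeds $\frac12(1-8k\eta)=\frac14$. Some outcome then contains a crossing matching larger than $k$, which proves (7).

If a zero $v$ of $x$ has $h(v)\ge\eta/2$, fixing it covers measure at least $\eta/2$. Otherwise, apply (V2) to the dual system with error $\eta/4$. We obtain a sequence of at most $r=O(k^3\log2k)$ hyperedges. The vertices lying in at least a $3\eta/4$ fraction of them form an $r$-threshold set. This set contains no zero of $x$ and contains every vertex with $h(v)\ge\eta$. By (7), it covers measure at least $1/2$.

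The minimax theorem now gives a distribution on the permitted fixings that covers every triple with probability at least $\eta/2$.

Consider the set system whose points are these fixings, with one set for each triple consisting of the fixings that cover it. The trace of a triple on $q$ fixings is determined by the trace of $e$ on at most $q$ vertices, and by the memberships of $u$ and $w$ in at most $qr$ hyperedges. By Lemma 5 and (V1), there are at most $(qr+1)^{30k}$ traces. Shattering requires $2^q\le(qr+1)^{30k}$, so the VC-dimension is $O(k\log2k)$. Applying (V3) with $\varepsilon=\eta/2$ completes the proof. $\square$

### 5.2 The block exchange algorithm

We compare points by objective value and break ties lexicographically. This is equivalent to adding a sufficiently small linear term that makes $f$ injective. Let $x^*$ be the resulting unique minimizer.

The algorithm stores one point in each subcube and copies blocks between stored points. Componentwise recombination is known as partition crossover [21], and using a decomposition only in the analysis follows the spirit of Chen and Dalmau [6].

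**Algorithm 1** (BlockExchange). *Input:* $G$, $c$, and $k$.

1. List the family $\mathcal K$ of nonempty subcubes defined by at most $3s+1$ fixings. Choose a point $y^K\in K$ for each $K\in\mathcal K$.
2. Repeat $4|V|$ times: for all $K,K'\in\mathcal K$ and every block $D$ of $K$, replace $y^K|_D$ by $y^{K'}|_D$ if this improves $y^K$.
3. Return the point stored for the whole cube.

**Theorem 2.** *If $\operatorname{CMW}(G)\le k$, then Algorithm 1 solves (1) in $N^{O(k^6)}$ arithmetic operations, without being given a layout.*

*Proof.* We have $|\mathcal K|=N^{O(rs)}$ and $rs=O(k^6)$, which gives the running time.

Suppose that $x^*\in K$ and that $D$ is a block of $K$. Then $x^*|_D$ is the unique minimizer of the function of that block. Thus, once $y^K$ agrees with $x^*$ on $D$, it continues to do so. Moreover, if some stored point agrees with $x^*$ on $D$ throughout a round, then $y^K$ does so by the end of that round.

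Root the layout at a leaf, so that each node has at most two children. Let $A_t$ be the set of vertices hosted in the subtree of $t$. For each nonroot node $t$, let $K_t$ be the subcube given by Lemma 6 for $x^*$ and the cut $(A_t,V\setminus A_t)$. For the root, let $K_t$ be the whole cube. We prove by induction that, if $t$ has height $h$, then $y^{K_t}$ agrees with $x^*$ on $A_t$ after round $2(h+1)$ and at all later times.

Intersect $K_t$ with $K_{t'}$ for each child $t'$ of $t$, and fix the vertex hosted by $t$, if any, to its value in $x^*$. The resulting subcube $K_t^+$ belongs to $\mathcal K$ and contains $x^*$.

Each block of $K_t^+$ lies within a block of each $K_{t'}$. Hence a block of $K_t^+$ that meets $A_t$ lies within $A_{t'}$ for some child $t'$. By induction and the observations above, $y^{K_t^+}$ agrees with $x^*$ on $A_t$ from the end of round $2h+1$ onward. Every block of $K_t$ that meets $A_t$ is contained in $A_t$, so one more round proves the claim for $t$.

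The layout has at most $2|V|$ nodes. The claim at the root therefore shows that the algorithm returns $x^*$. $\square$

## 6 Special structures and lower bounds

### 6.1 Half-planes, valid antichains, and ps-width

Weighted hitting set for half-planes is known to admit geometric dynamic programs; see [16]. By Example 1, Theorem 1 describes the entire multilinear polytope of every half-plane hypergraph in polynomial size. We now show that the one-sided parameters do not give this conclusion.

**Proposition 1.** *There are arbitrarily large hypergraphs with a vertex order whose prefixes have crossing matchings of size at most one, but whose ps-width and valid-antichain width are $2^{\Omega(N^{1/3})}$. Their incidence graphs have mim-width $\Omega(N^{1/3})$.*

*Proof.* Let $V$ be the set of integer points $(X,Y)$ with $0\le X<2q$ and $|Y|\le35q^2$. For each integer pair $(a,b)$ with $|a|\le9q$ and $|b|\le17q^2$, take the hyperedge $\{(X,Y)\in V:Y\le aX+b\}$, and identify it with its boundary line. Every line has a point of $V$ in each column. The hyperedges are distinct, $N=\Theta(q^3)$, and Example 1 supplies the order.

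Consider any layout in which all hyperedges are anchored. Call a line *central* if $0\le a<q$ and $0\le b<q^2$. By the balancing property, some link separates $\Omega(q^6)$ ordered pairs of central lines. A *cut flag* is a point together with a line through it, hosted on opposite sides of this link. Let $\mu_\xi$ be the number of cut flags whose point lies in column $\xi$.

*There are many cut flags.* A *pivot* by $d$ at column $\xi$ changes $(a,b)$ to $(a+d,b-d\xi)$, and so preserves the point in that column. Fix $0\le\xi<q$ and two central lines with difference $(\Delta a,\Delta b)$. Write

$$-\Delta b-\xi\Delta a=d_1+qd_2,\qquad 0\le d_1<q,\qquad d_0=\Delta a-d_1-d_2 .$$

Then $|d_i|\le4q$. Pivots by $d_0,d_1,d_2$ at columns $\xi,\xi+1,\xi+q$ carry the first line to the second, and the intermediate lines belong to $E$. If the two central lines are separated, some pivot changes sides.

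The index of that pivot, its two lines, and the other two values $d_i$ determine the central pair. Hence $\Omega(q^4)$ ordered pairs of separated lines meet in one of these three columns. Each such pair gives a cut flag in that column, and each flag arises from $O(q)$ pairs. Therefore

$$\mu_\xi+\mu_{\xi+1}+\mu_{\xi+q}=\Omega(q^3).$$

Summing over $\xi$ counts each column at most three times. Thus there are $\Omega(q^4)$ cut flags.

*Many cut flags are independent.* Associate the flag of line $(a,b)$ in column $\xi$ with the parabola

$$Y=aX+b+(X-\xi)^2=X^2+(a-2\xi)X+(b+\xi^2).$$

There are $O(q^3)$ such parabolas, so one is shared by $\Omega(q)$ cut flags. Their points are distinct points of this parabola, and their lines are the corresponding tangents. Each of these hyperedges therefore contains its own point and none of the other chosen points.

At least half of these flags have their points on the same side $S$ of the link. They form an induced matching of the incidence graph across the link, which gives the mim-width bound. Setting different subsets of their points to zero, and all other vertices to one, gives $2^{\Omega(q)}$ distinct messages of $S$. This proves the bound on ps-width. The proof of Corollary 1 shows that ps-width is at most $2\operatorname{VAW}(G)$, which gives the remaining bound. $\square$

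Half-planes also escape the elimination schemes of Section 2. For $m\ge2$, take the points $p_i=(i,i^2)$ and $p'_i=(2m^2-i,i^2)$, $1\le i\le m$. The half-planes $Y\le2iX-i^2$ and their mirror images give the hyperedges

$$\{p_i,p'_1,\dots,p'_m\}\qquad\text{and}\qquad\{p'_i,p_1,\dots,p_m\}.$$

For every nonempty vertex set $R$, the hyperedges meeting $R$ have at least $2^{m-|R|}$ distinct unions outside $R$. Thus there is no nest set of bounded size, even in the broader sense of [2].

### 6.2 Necessity of bounded crossing matchings

Fix a cut $(A,B)$ and a cost vector. Call $X\subseteq\{0,1\}^A$ *sufficient* if, for every $y\in\{0,1\}^B$, it contains a minimizer of $f(\cdot,y)$. One shortest path to each node in a layer of the compact DD gives a sufficient set. So does any dominance rule that preserves an optimal prefix for every completion.

Let $\operatorname{dom}(A)$ be the minimum size of a sufficient set, maximized over all cost vectors.

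**Proposition 2.** *If $\nu_E(A)=k\ge1$, then $2^k\le\operatorname{dom}(A)\le N^{O(k^2)}$.*

*Proof.* By Lemma 3, each point lies in a subcube obtained by imposing a certificate with at most $p$ pins. There are at most $(2N+1)^p$ such subcubes. On each one, every monomial is zero or depends on only one side. Hence one assignment of $A$ within the subcube is optimal there for all its assignments of $B$. These assignments, one per subcube, form a sufficient set.

For the lower bound, take a crossing matching $e_1,\dots,e_k$ with private vertices $u_i\in A$ and $w_i\in B$. Give each $u_i$ cost $1$, each $e_i$ cost $-2$, and every other vertex of $A$ cost $-1$. All remaining costs are zero. Let $y$ be one outside $\{w_1,\dots,w_k\}$. The unique minimizer of $f(\cdot,y)$ has $x_{u_i}=y_{w_i}$ for all $i$ and is one elsewhere on $A$. Thus $2^k$ assignments are needed. $\square$

Call a class of ordered hypergraphs *hereditary* if it is closed under deleting hyperedges and taking traces on vertex subsets, where traces with fewer than two vertices are discarded.

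**Corollary 2.** *In a hereditary class of ordered hypergraphs, $\operatorname{dom}(U)$ is polynomially bounded over all prefixes $U$ if and only if the crossing matchings at prefixes have bounded size.*

*Proof.* One direction is the upper bound of Proposition 2. If crossing matchings are unbounded, retain only their hyperedges and private vertices. This gives members of the class with $N=3k$ and $\operatorname{dom}(U)\ge2^k$ for arbitrarily large $k$. $\square$

Finally, the exponent in Theorem 1 must grow with $k$ for every linear formulation.

**Proposition 3.** *For every $k\ge1$, there are arbitrarily large hypergraphs with $\operatorname{CMW}(G)\le k$ such that every extended formulation of $MP_G$ has at least $N^{k/10}$ inequalities.*

*Proof.* Let $q=2^\ell\ge\max\{k,4\}$, and take $k$ disjoint lists of $q-1$ vertices. The hyperedges are the unions of at most two list prefixes that have at least two vertices. Then $N\le q^5$. Private vertices of different hyperedges must lie in different lists, so every crossing matching has size at most $k$.

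Let $t_i\in\{0,\dots,q-1\}$ be the length of the longest all-ones prefix of list $i$. The indicator of the event $t_i\ge a,\ t_j\ge b$ is a constant or a coordinate of $\mathcal S_G$. Hence every function of $(t_i,t_j)$ is affine on $\mathcal S_G$. In particular, this holds for the product of any two of the $k\ell$ binary digits of $t_1,\dots,t_k$.

All digit vectors occur, so $MP_G$ maps affinely onto the correlation polytope on $k\ell$ bits. Kaibel and Weltge [13] proved that every extended formulation of the correlation polytope on $n$ bits has at least $1.5^n$ inequalities. The result follows from $1.5^{k\ell}\ge q^{k/2}\ge N^{k/10}$. $\square$

## 7 Conclusions

This paper extended the polynomial class defined by valid antichains. Only the anchored hyperedges need to generate few states, while the others need only avoid large crossing matchings. The resulting class strictly contains polynomial valid-antichain width and polynomial ps-width, with an exponential separation on half-plane hypergraphs. When all hyperedges float, optimization does not require the layout.

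Several questions remain. Our constants are large, and we make no claim of practical efficiency. The best exponent in Theorem 1 lies between $\Omega(k)$ and $O(k^2)$. Our formulation uses branching transitions, and we do not know whether a layered diagram of polynomial size always suffices. Lastly, we do not know whether (1) can be solved in polynomial time without the layout when $W$ is polynomial but the crossing matching width is unbounded.
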